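# The Statistical Price of Non-Differentiable Resampling: A Limit Law for the Maximizer of the Particle Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed random seed, the log-likelihood estimate of a particle filter (PF) is a discontinuous function of the model parameter. This has motivated two decades of work on continuous and differentiable resampling, yet the statistical cost of the discontinuities has remained unknown. We determine it for the bootstrap PF with multinomial resampling, in any state and parameter dimension, under mixing, contraction and non-degeneracy conditions. With $T$ observations and $N$ particles, the global maximizer of the fixed-seed surface is consistent however slowly $N$ grows. When $N$ grows polynomially and at least as $T^{1/2+\gamma}$, the maximizer behaves like a single draw from a tempered posterior with an explicit temperature. Its Monte Carlo error is asymptotically Gaussian, of exact order $(NT\log T)^{-1/4}$. In this range it is asymptotically equivalent to the maximum likelihood estimator if and only if $N\log N/T\to\infty$, whereas $T^{1/2+\gamma}$ particles suffice once the same surface is smoothed.

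## 1 Introduction

We first recall state-space models and the PF likelihood estimate, viewed as a random function of the parameter. We then review what is known about maximizing this function and summarize our results.

### 1.1 State-Space Models

Consider a latent Markov chain on $\mathcal X\subset\mathbb R^{d_x}$, started at a known point $x_0$, with observations $Y_t$:
$$X_t\mid X_{t-1}=x\sim f_\theta(\cdot|x),\qquad Y_t\mid X_t=x\sim g_\theta(\cdot|x).$$
The parameter $\theta$ lies in a closed cube $\Theta\subset\mathbb R^d$. Transitions are simulated by reparameterization: $\Psi_\theta(x,U)\sim f_\theta(\cdot|x)$, where the law of $U$ does not involve $\theta$. We write $\pi_t$ for the filtering distribution at time $t$, $\ell(\theta)=\log p_\theta(y_{1:T})$ for the log-likelihood, and $\hat\theta_T$ for the maximum likelihood estimator (MLE).

### 1.2 Particle Filtering with a Fixed Seed

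The seed consists of independent copies $U_t^i$ of $U$ and independent uniform variables $V_t^i$ on $[0,1)$, for $t\le T$ and $i\le N$. The same seed is used for every $\theta$.

**Algorithm 1 (Bootstrap PF).** Set $X_0^i=x_0$ and $\omega_0^i=1$. For $t=1,\dots,T$:

1. Form the cumulative weights $F_{t-1}(a)=\sum_{b\le a}\omega_{t-1}^b/\sum_{b\le N}\omega_{t-1}^b$.
2. Let $A_{t-1}(v)$ be the index $a$ such that $F_{t-1}(a-1)\le v<F_{t-1}(a)$.
3. Set $X_t^i=\Psi_\theta\big(X_{t-1}^{A_{t-1}(V_t^i)},U_t^i\big)$ and $\omega_t^i=g_\theta(y_t|X_t^i)$.

Return $\hat\ell(\theta)=\sum_{t=1}^T\log\big(N^{-1}\sum_i\omega_t^i\big)$.

The function $\hat\ell$ jumps when an ancestor changes, so its supremum need not be attained. The *simulated MLE* is any measurable $\tilde\theta$ satisfying
$$\hat\ell(\tilde\theta)\ge\sup_\Theta\hat\ell-1/N .$$

### 1.3 Related Work and Contributions

Corenflos et al. (2021, Figure 1) motivate their differentiable PF by displaying the rough surface $\hat\ell$ beside a smooth one obtained from optimal transport resampling. The same concern drives Hürzeler & Künsch (2001), Malik & Pitt (2011), DeJong et al. (2013) and Svensson et al. (2017); see Kantas et al. (2015) for a review. Recent differentiable schemes include those of Tan et al. (2024), Andersson & Zhao (2025) and Cumlin & Chatterjee (2026). Others maximize the noisy likelihood directly with global optimizers (Fernández-Villaverde & Rubio-Ramírez, 2007; Kitagawa, 2026). This raises a basic question: how much is lost by leaving the surface rough?

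At a single $\theta$, the error $\hat\ell(\theta)-\ell(\theta)$ is asymptotically Gaussian when $N$ is proportional to $T$ (Bérard et al., 2014). This does not control the maximizer. The closest work is that of Olsson & Rydén (2008). They run PFs on a deterministic parameter grid, interpolate, and give sufficient conditions on the grid and on $N$ for consistency and asymptotic normality. For smooth simulators and independent data, the classical requirement is $N/\sqrt T\to\infty$ (Gouriéroux & Monfort, 1996). We know of no limit law or sharp particle requirement for the maximizer of $\hat\ell$ itself.

Our contributions are as follows.

- We bound $\sup_\Theta|\hat\ell-\ell|$ for all $N$ and $T$. This gives consistency with no relation between $N$ and $T$.
- We obtain the limit law of $\tilde\theta-\hat\theta_T$, including its constant.
- We deduce that efficiency has a sharp threshold at $N\asymp T/\log T$. Smoothing lowers the requirement to $T^{1/2+\gamma}$.
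- We prove that one changed ancestor typically decouples two filters sharing a seed within two steps. Loss of coupling has been observed before (Jacob et al., 2016; Sen et al., 2018), but the limit law needs a quantitative form of it.

All proofs are in the appendices.

## 2 The Fixed-Seed Likelihood Surface

### 2.1 Assumptions

**Assumption 1 (Regularity).** The set $\mathcal X$ is compact and convex. The transition density $f_\theta(x'|x)$, taken with respect to a probability measure, and $g_\theta(y|x)$ have values in $[\Delta,\Delta^{-1}]$ for some $\Delta>0$. The density $f$ is uniformly Lipschitz in $(\theta,x)$. The functions $g$ and $\Psi$ have uniformly bounded first and second derivatives in $(\theta,x)$, and $\|\partial_x\Psi\|\le\kappa<1$.

This combines the usual mixing condition with a pathwise form of the contraction assumed by Corenflos et al. (2021).

Write $G_\theta(y,x,u)=g_\theta(y|\Psi_\theta(x,u))$ for the weight of a particle with ancestor $x$ and noise $u$.

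**Assumption 2 (Non-degeneracy).** There are $\alpha\in(0,1]$ and $C$ such that, for all $y$, all $(\theta,x)\ne(\theta',x')$, all $\rho,z\in\mathbb R$ and all $\epsilon>0$,
$$\mathbb P\Big(|G_\theta(y,x,U)-\rho\,G_{\theta'}(y,x',U)-z|\le\epsilon\,(|\theta-\theta'|+|x-x'|)\Big)\le C\epsilon^\alpha .$$

Thus the weight responds to both the parameter and the ancestor. Some such condition is needed: if $\Psi$ ignores $x$, then $\hat\ell$ is smooth.

**Assumption 3 (Data).** The observations are fixed. For large $T$, $\hat\theta_T$ stays a fixed distance from $\partial\Theta$, and $\ell(\hat\theta_T)-\ell(\theta)\ge cT|\theta-\hat\theta_T|^2$ on $\Theta$ for some $c>0$. There is a positive definite matrix $J$ such that, for every sequence $v_T\to0$,
$$\ell(\hat\theta_T)-\ell(\hat\theta_T+v_T)=\tfrac T2\,v_T^\top Jv_T\,(1+o(1)).$$

This is the usual behavior of an identifiable, well-specified smooth model with non-singular Fisher information $J$ (Douc et al., 2004). Unless stated otherwise, probabilities refer to the seed.

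### 2.2 Smooth and Rough Noise

Define
$$H_t(x)=\frac{p_\theta(y_{t:T}\mid X_t=x)}{p_\theta(y_{t:T}\mid y_{1:t-1})}.$$
To first order, step $t$ contributes $N^{-1}\operatorname{Var}H_t(\Psi_\theta(X,U))$ to the variance of $\hat\ell(\theta)$, where $X\sim\pi_{t-1}$ is independent of $U$. The part of this noise explained by $U$ alone varies smoothly with $\theta$. The rest produces the roughness. Its average variance is
$$\sigma^2=\frac1T\sum_{t=1}^T\sigma_t^2,\qquad \sigma_t^2=\mathbb E\Big[\operatorname{Var}\big(H_t(\Psi_\theta(X,U))\mid U\big)\Big]\quad\text{at }\theta=\hat\theta_T. \tag{1}$$
Lemma C.1 shows that $\sigma^2$ is bounded above and away from zero, uniformly in large $T$.

## 3 Theoretical Analysis

### 3.1 Uniform Convergence and Consistency

**Theorem 3.1.** *Under Assumption 1 there is a constant $C$ with the following property. For all $N$, $T$, $y_{1:T}$ and $x>0$, with probability at least $1-e^{-x}$,*
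$$\sup_{\theta\in\Theta}|\hat\ell(\theta)-\ell(\theta)|\le C\left(\frac TN+\sqrt{\frac{T\,(x+\log(2NT))}{N}}\right).$$
*If Assumption 3 also holds, then*
$$|\tilde\theta-\hat\theta_T|=O_{\mathbb P}\left(N^{-1/2}+\Big(\frac{\log(NT)}{NT}\Big)^{1/4}\right). \tag{2}$$

In particular, $\tilde\theta-\hat\theta_T\to0$ in probability whenever $N,T\to\infty$.

### 3.2 The Limit Law

The following is our main result.

**Theorem 3.2.** *Let Assumptions 1–3 hold. Let $T\to\infty$ with $T^{1/2+\gamma}\le N\le T^{1/\gamma}$ for some $\gamma\in(0,1/2)$. Set*
$$\beta_T=\left(\frac{d\,N\log(T^3N^5)}{2\,\sigma^2\,T}\right)^{1/2}.$$
*Then*
$$\sqrt{\beta_TT}\,\big(\tilde\theta-\hat\theta_T\big)\ \Longrightarrow\ \mathcal N(0,J^{-1}).$$

The distribution $\mathcal N(\hat\theta_T,(\beta_TTJ)^{-1})$ is the Laplace approximation of the density proportional to $p_\theta(y_{1:T})^{\beta_T}$. Maximizing the particle likelihood therefore amounts, asymptotically, to sampling a tempered posterior. Up to logarithms, halving the Monte Carlo error takes sixteen times as many particles.

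The proof makes the following picture rigorous. The genealogy is constant on cells of diameter about $T^{-1}N^{-3/2}$. Crossing a cell boundary changes one weight. That shifts all the cumulative weights, which changes many ancestors at the next step. The rough noise is then essentially redrawn for the rest of the run, so the highest cells form a Poisson process. As in the Gumbel-max construction (Maddison et al., 2014), the location of its highest point has a Gibbs distribution.

### 3.3 Efficiency and the Gain from Smoothness

**Corollary 3.3.** *Let Assumptions 1–3 hold and let $N\ge T^{1/2+\gamma}$ for some $\gamma>0$. Then $\sqrt T(\tilde\theta-\hat\theta_T)\to0$ in probability if and only if $N\log N/T\to\infty$.*

*Suppose also that the data are random, that Assumption 3 holds almost surely, and that $\sqrt T(\hat\theta_T-\theta^*)\Rightarrow\mathcal N(0,J^{-1})$. If $\beta_T\to\beta\in(0,\infty)$ in probability, then*
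$$\sqrt T(\tilde\theta-\theta^*)\Longrightarrow\mathcal N\big(0,(1+\beta^{-1})J^{-1}\big).$$

Efficiency is thus possible while the noise in $\hat\ell(\theta)$ diverges. It needs fewer particles than the scaling $N\propto T$ used in pseudo-marginal MCMC (Doucet et al., 2015).

The next result shows that the loss below the threshold is due to roughness. It follows the interpolation idea of Olsson & Rydén (2008).

**Proposition 3.4.** *Let Assumptions 1 and 3 hold, and let $N\ge T^{1/2+\gamma}$ with $\gamma\in(0,1/2)$. Suppose $\|\nabla^m\ell\|_\infty\le CT$ for some integer $m>1+1/\gamma$. Take a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,m$ vanish. Let $\bar\ell$ be its convolution with $\hat\ell$ at bandwidth $T^{-\gamma/2}$, and let $\bar\theta$ maximize $\bar\ell$ on the sub-cube where it is defined. Then $\sqrt T(\bar\theta-\hat\theta_T)\to0$ in probability.*

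## 4 An Example

Take $\mathcal X=\Theta=[0,1]$, $U$ uniform, binary observations with $g(1|x)=(1+x)/3$, and
$$\Psi_\theta(x,u)=u+\tfrac14u(1-u)(x+\theta u).$$
Then $\partial_u\Psi\in[1/2,3/2]$ and $|\partial_x\Psi|\le1/16$, and Assumption 1 holds.

The function $u\mapsto G_\theta(y,x,u)-\rho G_{\theta'}(y,x',u)-z$ is a polynomial of degree at most three. The norm of its coefficients is at least
$$c\,(|1-\rho|+|x-\rho x'|+|\theta-\rho\theta'|)\ge c'(|x-x'|+|\theta-\theta'|).$$
The Remez inequality therefore gives Assumption 2 with $\alpha=1/3$.

## 5 Discussion

Discontinuous resampling leaves simulated maximum likelihood consistent, but it is costly. Efficiency needs more than $T/\log T$ particles, against $T^{1/2+\gamma}$ after smoothing. This also gives a benchmark for differentiable filters: a scheme saves particles for simulated maximum likelihood if it is efficient with $O(T/\log T)$ of them.

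The results concern the global maximizer and make no claim about local optimizers. For $N$ below $T^{1/2+\gamma}$ we prove only the upper bound (2). Non-compact state spaces are not covered. Neither are other ways of sharing randomness across parameters, such as sorted or Gumbel-based resampling, which may have different thresholds.

## A Notation and Standard Estimates

The constants $c,C>0$ may change from line to line and never depend on $N$ or $T$. Let $\mathcal F_t$ be generated by the seed up to time $t$. Write $\pi_t^N$ for the weighted particle measure, $g_t=g_\theta(y_t|\cdot)$, $p_t=p_\theta(y_t|y_{1:t-1})$ and $Z=\hat\ell-\ell$.

Under Assumption 1, the time-uniform estimates of Del Moral (2004, Section 7.4) give, for $|\varphi|\le1$,
$$\mathbb P\big(|\pi_t^N(\varphi)-\pi_t(\varphi)|>x/\sqrt N\big)\le Ce^{-cx^2}. \tag{3}$$

We have $H_t=g_t\,fH_{t+1}/p_t$, with $H_{T+1}=1$ and $\pi_{t-1}(fH_t)=1$. Since $f\in[\Delta,\Delta^{-1}]$, this recursion and the filter recursion are strict contractions in Hilbert's projective metric. Replacing $\theta$ by $\theta'$ perturbs each step by at most $C|\theta-\theta'|$. Hence, uniformly in $t$ and $T$:

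- $H_t\in[c,C]$, and $H_t$ is Lipschitz in $(\theta,x)$;
- $\pi_t$ is Lipschitz in $\theta$ in total variation;
- $\ell$ is $CT$-Lipschitz.

The recursion for $H_t$ also gives the standard telescoping identity
$$Z(\theta)=\sum_{t=1}^T\log(1+\xi_t),\qquad 1+\xi_t=\frac{N^{-1}\sum_iH_t(X_t^i)}{\pi_{t-1}^N(fH_t)}\in[c,C],\qquad\mathbb E[\xi_t|\mathcal F_{t-1}]=0. \tag{4}$$

Assumption 2 implies, for every $\rho$,
$$\operatorname{Var}\big(G_\theta(y,x,U)-\rho G_{\theta'}(y,x',U)\big)\ge c\,(|\theta-\theta'|^2+|x-x'|^2). \tag{5}$$
Taking $\rho=0$ and $\theta'$ far from $\theta$ in that assumption, and using that $g$ is Lipschitz, we also get
$$\mathbb P(|G_\theta(y,x,U)-z|\le\epsilon)\le C\epsilon^\alpha,\qquad \mathbb P(|\Psi_\theta(x,U)-x'|\le\epsilon)\le C\epsilon^\alpha. \tag{6}$$

Appendices C–F work under the hypotheses of Theorem 3.2, with
$$L=\log T,\qquad R=e^{L^{1/4}},\qquad\delta=\frac1{TN^{3/2}},\qquad s=\sigma\sqrt{T/N},\qquad T'=\lfloor(1-L^{-1/2})T\rfloor .$$
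Note that $R$ exceeds every power of $L$, while every power of $R$ is $o(e^{c\sqrt L})$. All parameters in those appendices lie in the ball $\mathcal W$ with center $\hat\theta_T$ and radius
$$w=L\big(N^{-1/2}+(NT)^{-1/4}\big).$$

A probability is *negligible* if it is $O(T^{-K})$ for every $K$, uniformly in the parameters and times involved. The complement of a negligible event holds *with overwhelming probability* (w.o.p.). Polynomially many such events hold simultaneously w.o.p. When Azuma's inequality is applied to variables that are bounded w.o.p., we first truncate them at that bound.

## B Counting Genealogies and Proofs of Theorem 3.1 and Proposition 3.4

The *genealogy* at $\theta$ is the array $(A_{t-1}(V_t^i))_{t,i}$. For any array $\mathbf a=(a_t^i)$, the *frozen filter* is Algorithm 1 with the ancestors $\mathbf a$ imposed. It depends on $\theta$ and $\mathbf U=(U_t^i)$, but not on $\mathbf V=(V_t^i)$. All $\theta$-derivatives of particle quantities refer to frozen filters.

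The derivative of a particle satisfies
$$\nabla X_t^i=\partial_\theta\Psi+\partial_x\Psi\,\nabla X_{t-1}^{a_t^i}.$$
Its second derivative satisfies the same recursion with a bounded forcing term. Since $\kappa<1$, the first two derivatives of $X_t^i$, $\omega_t^i$ and $F_t(a)$ are bounded by $C$. In particular, the frozen estimate $\hat\ell(\cdot\,;\mathbf a)$ is $CT$-Lipschitz.

By induction on $t$, the array $\mathbf a$ is the genealogy at $\theta$ if and only if
$$V_t^i\in I_t^i(\theta):=\big[F_{t-1}(a_t^i-1),\,F_{t-1}(a_t^i)\big)\quad\text{for all }t,i,$$
where the endpoints come from the frozen filter. We then say that $\mathbf a$ *occurs at* $\theta$. Each interval has length at least $\Delta^2/N$.

**Lemma B.1.** *Fix $\mathbf U$, an array $\mathbf a$, a cube $Q$ and $\theta_0\in Q$. Suppose that on $Q$ the endpoints of $I_t^i$ stay within $e_t^i$ of their values at $\theta_0$. Put $E=N\sum_{t,i}e_t^i$.*

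*(a) We have $\mathbb P(\mathbf a\text{ occurs in }Q\mid\mathbf U)\le e^{CE}\,\mathbb P(\mathbf a\text{ occurs at }\theta_0\mid\mathbf U)$.*

*(b) Suppose also that $e_t^i\le\Delta^2/(4N)$. Let $\eta<1$ and let $Q'\subset Q$ be finite. Suppose each $\theta\in Q$ has some $\theta'\in Q'$ at which the endpoints of every $I_t^i$ differ from those at $\theta$ by at most $\eta e_t^i$. Then*
$$\mathbb P(\mathbf a\text{ occurs in }Q\text{ but not in }Q'\mid\mathbf U)\le C\eta E\;\mathbb P(\mathbf a\text{ occurs in }Q\mid\mathbf U).$$

*Proof.* (a) Occurrence in $Q$ forces each $V_t^i$ into $I_t^i(\theta_0)$ enlarged by $e_t^i$ on both sides. The enlargement multiplies its length by at most $1+2Ne_t^i/\Delta^2$.

(b) For $\theta\in Q$, the endpoints of $I_t^i(\theta)$ are at least $\Delta^2/(4N)$ from the midpoint of $I_t^i(\theta_0)$. Contract coordinate $(t,i)$ towards that midpoint by the factor $1-4N\eta e_t^i/\Delta^2$. This maps $I_t^i(\theta)$ into $I_t^i(\theta')$.

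The resulting affine map does not depend on $\theta$. It therefore sends $\{\mathbf V:\mathbf a\text{ occurs in }Q\}$ into its subset $\{\mathbf V:\mathbf a\text{ occurs in }Q'\}$. Its Jacobian is at least $1-4\eta E/\Delta^2$, which gives the claim. ∎

*Proof of Theorem 3.1.* Given $\mathcal F_{t-1}$, the term $\log(1+\xi_t)$ in (4) has mean in $[-C/N,0]$. By the bounded differences inequality, it is conditionally sub-Gaussian with variance proxy $C/N$. Therefore
$$\mathbb P\big(|Z(\theta_0)|>CT/N+z\big)\le2e^{-cNz^2/T}.$$
Cover $\Theta$ by at most $C(N^2T)^d$ cubes of side at most $1/(N^2T)$. On each cube $Q$, every array has $E\le C$, and its frozen error varies by at most $C/N^2$.

Sum Lemma B.1(a) over the arrays whose frozen error at $\theta_0\in Q$ exceeds $z'$ in absolute value, and integrate over $\mathbf U$. This gives
$$\mathbb P\Big(\sup_Q|Z|>z'+C/N^2\Big)\le C\,\mathbb P(|Z(\theta_0)|>z').$$
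A union bound proves the first claim. The second follows from $cT|\tilde\theta-\hat\theta_T|^2\le2\sup|Z|+1/N$. ∎

*Proof of Proposition 3.4.* Put $b=T^{-\gamma/2}$. Taylor's formula and Theorem 3.1 give
$$\|\nabla(\bar\ell-\ell)\|_\infty\le C\big(b^{-1}\sup|Z|+Tb^{m-1}\big)=o_{\mathbb P}(\sqrt T).$$
Since $\bar\ell(\bar\theta)\ge\bar\ell(\hat\theta_T)$, Assumption 3 yields $cT|\bar\theta-\hat\theta_T|^2\le o_{\mathbb P}(\sqrt T)\,|\bar\theta-\hat\theta_T|$. ∎

## C Auxiliary Results for One Filter

### C.1 Isolating the Rough Noise

Define
$$\bar H_t(u)=\int H_t(\Psi_\theta(x,u))\,\pi_{t-1}(\mathrm dx),\qquad K_t(x,u)=H_t(\Psi_\theta(x,u))-\bar H_t(u).$$
Let $m_t(\theta)$ be
$$\frac1{sN}\sum_{i=1}^NK_t\big(X_{t-1}^{A_{t-1}(V_t^i)},U_t^i\big)$$
minus its conditional mean given $\mathcal F_{t-1}$. Set $M(\theta)=\sum_tm_t(\theta)$.

**Lemma C.1.**

*(a) We have $\sigma_t\le C$, and $\sigma_t+\sigma_{t+1}\ge c$ for $2\le t<T$.*

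*(b) We have $\mathbb E[e^{cTm_t^2}|\mathcal F_{t-1}]\le2$. W.o.p., $\mathbb E[m_t^2|\mathcal F_{t-1}]=(\sigma_t^2+O(T^{-c}))/(T\sigma^2)$.*

*(c) There is a random variable $Z_0$, not depending on $\theta$, such that for each $\theta\in\mathcal W$, w.o.p.,*
$$Z(\theta)=Z_0+sM(\theta)+O(sT^{-c}).$$

*Proof.* (a) The upper bound is clear. Jensen's inequality gives $\pi_t((fH_{t+1}-1)^2)\le\sigma_{t+1}^2$. Hence $H_t$ is within $C\sigma_{t+1}$ of $g_t/p_t$ in $L^2(\pi_{t-1}f)$. Subtracting the conditional mean given $U$ is an $L^2$ contraction. So, with $X,X'$ independent of law $\pi_{t-1}$,
$$\sigma_t+C\sigma_{t+1}\ge c\,\big(\mathbb E|G_\theta(y_t,X,U)-G_\theta(y_t,X',U)|^2\big)^{1/2}.$$
The right side is bounded below by (5) and (6).

(b) This follows from Hoeffding's inequality, (3) and Lipschitz continuity in $\theta$.

(c) We have
$$\pi_{t-1}^N(fH_t)\,\xi_t=N^{-1}\sum_i(\bar H_t(U_t^i)-1)+sm_t .$$
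By (3), $\pi_{t-1}^N(fH_t)=1+O(LN^{-1/2})$ w.o.p. Replacing this predictable factor by $1$ changes $\sum_t\xi_t$ by a martingale of size $O(sL^3N^{-1/2})$. By Hoeffding's inequality, evaluating $\bar H_t$ at $\hat\theta_T$ instead of $\theta$ changes the sum by $O(swL)$.

Next, $|\xi_t|\le LN^{-1/2}$ w.o.p. Azuma's inequality and (3) show that $\sum_t(\log(1+\xi_t)-\xi_t)$ equals
$$-\frac1{2N}\sum_t\operatorname{Var}_{\pi_{t-1}f}(H_t)\Big|_{\theta=\hat\theta_T}+O\big(sL^3N^{-1/2}+s^2(w+L^3N^{-1/2})\big).$$
Finally, $sN^{-1/2}\le CT^{-\gamma}$ and $s(NT)^{-1/4}\le CT^{-1/8}$. All errors are therefore $O(sT^{-c})$. ∎

### C.2 The Rate at Which Ancestors Change

Write $\theta\sim_n\theta'$ if the genealogies at $\theta$ and $\theta'$ agree up to time $n$.

Let $\mathcal S\subset\mathbb R^d$ be a finite set of vectors of length at most $2R$, and freeze the genealogy at $\theta$. Let $B_t(\theta,\mathcal S)$ be the set of $v$ for which $A_t(v)$ changes when the frozen filter is moved from $\theta$ to $\theta+\delta h$ for some $h\in\mathcal S$. This set is $\mathcal F_t$-measurable, and
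$$\theta\sim_n\theta+\delta h\ \text{ for all }h\in\mathcal S\iff V_{t+1}^i\notin B_t(\theta,\mathcal S)\ \text{ for all }t<n,\ i\le N. \tag{7}$$

**Lemma C.2.** *For each $\theta\in\mathcal W$, the following hold w.o.p.*

*(a) The set $B_t(\theta,\mathcal S)$ consists of intervals of length at most $CRL/(N^2T)$, one at each point $F_t(a)$.*

*(b) The genealogy $\mathbf a$ at $\theta$ satisfies $\sum_{t,i}\big(|\nabla F_{t-1}(a_t^i-1)|+|\nabla F_{t-1}(a_t^i)|\big)\le CT\sqrt N$.*

*(c) For each $h$ with $|h|\le2R$, we have $N\sum_{t<T'}|B_t(\theta,\{h\})|\ge c|h|$.*

*(d) For fixed $\mathcal S$ and $n\in\{T',T\}$, we have $N\sum_{t<n}|B_t(\theta,\mathcal S)|=\Lambda_T(\mathcal S)+o(1)$. Here $\Lambda_T(\mathcal S)$ is bounded, deterministic and independent of $\theta$.*

*Proof.* Condition on $\mathcal F_{t-1}$. The vectors
$$D_b=\frac{\nabla\omega_t^b-\omega_t^b\,\mathbb E[\nabla\omega_t^1]/\mathbb E[\omega_t^1]}{\mathbb E[\omega_t^1]}$$
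are i.i.d., bounded and centered. Let $\Gamma_t^N$ be their covariance. Apply (5) along the frozen filter at $\theta+\epsilon e$ and $\theta$, with $\rho=1+\epsilon\, e\cdot\mathbb E[\nabla\omega_t^1]/\mathbb E[\omega_t^1]$, and let $\epsilon\to0$. This gives $\Gamma_t^N\ge cI$.

Differentiation and Hoeffding's inequality give, w.o.p.,
$$\nabla F_t(a)=\frac{\mathbb E[\omega_t^1]}{\sum_b\omega_t^b}\sum_b\big(\mathbf 1_{b\le a}-F_t(a)\big)D_b=\frac1N\sum_b\Big(\mathbf 1_{b\le a}-\frac aN\Big)D_b+O(L^2/N). \tag{8}$$
Thus $|\nabla F_t(a)|\le CLN^{-1/2}$ w.o.p., and its conditional mean is at most $CN^{-1/2}$. The first bound gives (a). Since ancestor probabilities are at most $C/N$, the second bound and Azuma's inequality give (b).

For $z\in\mathbb R^d$, put
$$\|z\|_{\mathcal S}=\max_{h\in\mathcal S\cup\{0\}}h\cdot z-\min_{h\in\mathcal S\cup\{0\}}h\cdot z .$$
Taylor's formula yields
$$N|B_t(\theta,\mathcal S)|=\frac1{TN}\sum_a\big\|\sqrt N\nabla F_t(a)\big\|_{\mathcal S}+O\Big(\frac{\max_{\mathcal S}|h|^2}{NT^2}\Big).$$
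Apply the central limit theorem to (8); it is uniform over bounded summands. Since $\int_0^1\sqrt{v(1-v)}\,\mathrm dv=\pi/8$, the main term has conditional mean
$$\frac1T\Big(\frac\pi8\,\mathbb E\big\|\mathcal N(0,\Gamma_t^N)\big\|_{\mathcal S}+o\big(\max_{\mathcal S}|h|\big)\Big).$$
Azuma's inequality over $t$ now gives (c). It also gives (d), once we show that $\Gamma_t^N=\Gamma_t+o(1)$ w.o.p. for deterministic matrices $\Gamma_t$ not depending on $\theta$.

Let $\nu_t^N$ be the weighted empirical law of $(X_t^i,\nabla X_t^i)$, which lives on a fixed compact set. The matrix $\Gamma_t^N$ is a Lipschitz function of $(\theta,\nu_{t-1}^N)$, with the Wasserstein distance $W_1$ on measures. So is the exact prediction and correction map $\mathcal T_t^\theta$ for this extended state. Hoeffding's inequality on a finite net of Lipschitz functions gives $W_1(\nu_t^N,\mathcal T_t^\theta\nu_{t-1}^N)=o(1)$ w.o.p. Hence, for fixed $m$, the measure $\nu_t^N$ is within $o(1)$ of the image of $\nu_{t-2m}^N$ under $2m$ exact steps at $\hat\theta_T$.

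That image forgets its input as $m\to\infty$. Given the observations, the state chain has Doeblin constant $\Delta^2$, so the first $m$ steps forget the initial law of the state. The last $m$ steps forget the derivative at rate $\kappa^m$. Thus $\nu_t^N$ is within $o(1)$ of the exact extended filter at $\hat\theta_T$, uniformly in $t$. This proves (d). ∎

## D Decoupling of Two Filters

### D.1 A Renewal Estimate

The following bound needs no non-lattice condition.

**Lemma D.1.** *Let $X_1,X_2,\dots$ be i.i.d., with weights $\omega(X_a)\in[c,C]$ of mean $m$ and partial sums $S_a$. Put $A(v)=\min\{a:S_a>v\}$. Let $\mu$ be the law of $X_1$ reweighted by $\omega/m$. Then*
$$\int_0^n\|\mathrm{Law}(X_{A(v)})-\mu\|_{\mathrm{TV}}\,\mathrm dv\le C'\sqrt n ,$$
*where $C'$ depends only on $c$ and $C$.*

*Proof.* Let $\mathsf U=\sum_{a\ge0}\mathrm{Law}(S_a)$. The law of $X_{A(v)}$ has density $\mathsf U((v-\omega,v])$ with respect to that of $X_1$. By Cauchy–Schwarz, it suffices to bound
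$$\mathbb E\int_0^\infty\big(\mathsf U((v-\omega,v])-\omega/m\big)^2\,\mathrm dv.$$
Let $\zeta=x+\mathrm i\tau$ with $x>0$, and put $\varphi(\zeta)=\mathbb Ee^{-\zeta\omega}$. The function inside the square has Laplace transform
$$\mathcal J(\zeta)=\frac{1-e^{-\zeta\omega}}{\zeta(1-\varphi(\zeta))}-\frac\omega{m\zeta}.$$
Taylor's formula shows that $\mathcal J$ is bounded near $0$. Elsewhere we use $\mathbb E|1-e^{-\zeta\omega}|^2\le2\operatorname{Re}(1-\varphi(\zeta))$. Together these give
$$\mathbb E|\mathcal J(\zeta)|^2\le\frac{C'}{1+\tau^2}\Big(1+\operatorname{Re}\frac1{1-\varphi(\zeta)}\Big).$$
Now $(1-\varphi(\zeta))^{-1}=\int e^{-\zeta v}\,\mathsf U(\mathrm dv)$, so
$$\int\operatorname{Re}\frac1{1-\varphi(\zeta)}\,\frac{\mathrm d\tau}{1+\tau^2}=\pi\int e^{-(1+x)v}\,\mathsf U(\mathrm dv)\le\frac\pi{1-e^{-c}}.$$
Apply Plancherel's theorem and let $x\downarrow0$. ∎

### D.2 Decoupling Persists

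Run Algorithm 1 at $\theta$ and $\theta'$, marking the second filter with primes. Given $\mathcal F_{t-1}$, the pairs $(X_t^a,X_t'^a)$, $a\le N$, are i.i.d. Put $\varepsilon=\alpha/16$ and
$$\mathcal D_t=|\theta-\theta'|^2+\int_0^1\big|X_t^{A_t(v)}-X_t'^{A_t'(v)}\big|^2\,\mathrm dv .$$
We say that the filters are *decoupled at $t$* if $\mathcal D_t\ge N^{-1+\varepsilon}$. Below, $S_a$ and $S_a'$ are the partial sums of the unnormalized weights at time $t$.

**Lemma D.2.** *Condition on $\mathcal F_{t-1}$ and suppose the filters are decoupled at $t-1$. Let $\mu,\mu'$ be the conditional laws of $X_t^1,X_t'^1$, reweighted by their respective weights. The following hold w.o.p.*

*(a) For any given $\psi$ with $|\psi|\le1$,*
$$\int_0^1\psi\big(X_t^{A_t(v)},X_t'^{A_t'(v)}\big)\,\mathrm dv=(\mu\otimes\mu')(\psi)+O(N^{-c}).$$

*(b) At most $N^{1-c}$ pairs $(a,b)$ satisfy $|F_t(a)-F_t'(b)|\le N^{-2}$.*

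*(c) The filters are decoupled at $t$.*

*Proof.* Rescale $v$ by $S_N$. The two partitions then have endpoints $S_a$ and $\rho S_b'$, where $\rho=S_N/S_N'\in[\Delta^2,\Delta^{-2}]$. Changing $\rho$ by $N^{-3}$ moves each endpoint by $O(N^{-2})$. By a union bound, we may treat $\rho$ as deterministic.

Set $n=\lceil N^{\varepsilon/4}\rceil$. By (5), the walk $S_a-\rho S_a'$ has bounded increments of variance at least $cN^{-1+\varepsilon}$. By the Berry–Esseen theorem, its expected number of visits to any interval of length $Cn$, in $N$ steps, is at most $CnN^{1-\varepsilon/2}$. The strong Markov property gives this count an exponential tail on that scale. Hence, w.o.p.,
$$\#\{a\le N:|S_a-\rho S_a'|\le Cn\}\le CL^2N^{1-\varepsilon/4}. \tag{9}$$

(a) Hoeffding's inequality handles functions of one argument. We may therefore assume that $\psi$ is centered in each argument, under $\mu$ and $\mu'$ respectively.

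Group the indices into consecutive blocks of length $n$. By (9), the rescaled values of $v$ for which both selected indices lie in the same block have measure $O(L^2N^{1-\varepsilon/4})$.

Consider the values for which the first index lies in a later block than the second. The block following index $jn$ contributes
$$\int_{S_{jn}}^{S_{(j+1)n}}\psi\big(X_t^{A(v)},X_t'^{A'(v)}\big)\,\mathbf 1\{v<\rho S_{jn}'\}\,\mathrm dv .$$
The indicator, and the second argument wherever the indicator is nonzero, are determined by earlier blocks. Replacing the length of integration by its mean costs $O(\sqrt n)$ in expectation. Lemma D.1 therefore bounds the conditional mean of this contribution by $C\sqrt n$.

Each contribution is bounded by $Cn$. Azuma's inequality bounds their sum by $C(N/\sqrt n+L\sqrt{Nn})$ w.o.p. The case where the second index lies in the later block is symmetric. Dividing by $S_N\ge\Delta N$ proves (a).

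(b) We count pairs with $|S_a-\rho S_b'|\le C/N$. Those with $a=b$ are covered by (9). Given the first $a-1$ particles, only boundedly many points $\rho S_b'$ with $b<a$ are within reach of $S_a$. By (6), a coincidence with one of them has probability at most $CN^{-\alpha}$. Azuma's inequality bounds the count by $C(N^{1-\alpha}+L\sqrt N)$. The case $a<b$ is symmetric.

(c) Apply (a) to a multiple of $|x-x'|^2$. Its mean under $\mu\otimes\mu'$ is bounded below by (6). ∎

We will use two consequences. W.o.p., if the filters are decoupled at some time $n$, then for all $t>n$,
$$\big|\mathbb E[m_{t+1}(\theta)m_{t+1}(\theta')\mid\mathcal F_t]\big|\le T^{-1-c},\qquad N\,|B_t(\theta,\mathcal S)\cap B_t(\theta',\mathcal S')|\le T^{-1-c}. \tag{10}$$
The second follows from Lemmas D.2(b) and C.2(a).

For the first, apply Lemma D.2(a) to $\psi(x,x')=\mathbb E[K_{t+1}(x,U)K_{t+1}'(x',U)]$. Since $\pi_t(K_{t+1}(\cdot,u))=0$ for every $u$, (3) and Jensen's inequality give $(\mu\otimes\mu')(\psi)=O(LN^{-1/2})$ w.o.p. The conditional means of $K_{t+1}$ and $K'_{t+1}$ satisfy the same bound.

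### D.3 Decoupling Starts

**Lemma D.3.**

*(a) If $|\theta-\theta'|\ge R\delta$, then w.o.p. the filters are decoupled at some time before $T/\sqrt R$.*

*(b) If $|\theta-\theta'|\le R\delta$, there are events $\mathcal H_t\in\mathcal F_t$ with $\mathbb P(\mathcal H_t|\mathcal F_{t-1})\le T^{-1-c}$ and the following property. Outside $\bigcup_t\mathcal H_t$ and a negligible event, the filters are decoupled at the first time their genealogies differ.*

*Proof.* Let
$$W_t=\big\{v:|X_t^{A_t(v)}-X_t'^{A_t'(v)}|\ge N^{-1/8}\big\},$$
so that $\mathcal D_t\ge N^{-1/4}|W_t|$.

*Step 1: different indices usually give different positions.* Suppose the filters are not decoupled at $t-1$, and condition on $\mathcal F_{t-1}$. Choose $\rho_0$ so that the variables $d_b=\omega_t^b-\rho_0\omega_t'^b$ are centered. Their variance is at most $C\mathcal D_{t-1}$, and
$$F_t(a)-F_t'(a)=S_N^{-1}\sum_b\big(\mathbf 1_{b\le a}-F_t'(a)\big)d_b .$$
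Bernstein's inequality then gives $|A_t(v)-A_t'(v)|\le N^\varepsilon$ for all $v$, w.o.p.

Call $a$ *bad* if $|X_t^a-X_t'^b|<N^{-1/8}$ for some $b$ with $0<|a-b|\le N^\varepsilon$. By (6), this has probability at most $CN^{-\varepsilon}$. The bounded differences inequality shows that w.o.p. there are at most $CN^{1-\varepsilon}$ bad indices.

Suppose $|F_t(a)-F_t'(a)|\ge e$, where $e\le\Delta^2/N$. Then $A_t\ne A_t'$ on a subset of length $e$ of the first filter's interval $a$ or $a+1$. Discarding bad indices, we obtain w.o.p.
$$\#\{a:|F_t(a)-F_t'(a)|\ge e\}\ge N/7\quad\Longrightarrow\quad|W_t|\ge cNe. \tag{11}$$

We also note that, for $N/3\le a\le2N/3$,
$$|F_t(a)-F_t'(a)|\ge\frac cN\,|S_a-\rho_aS_a'|,\qquad\rho_a=\frac{S_N-S_a}{S_N'-S_a'}. \tag{12}$$
Here $\rho_a$ does not involve the first $a$ particles. The analogous bound holds with the order of the particles reversed.

*Step 2: one changed ancestor suffices.* We claim that for any $\mathcal F_{t-1}$-measurable $W\subset W_{t-1}$ and any $i$,
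$$\mathbb P(V_t^i\in W,\text{ not decoupled at }t\mid\mathcal F_{t-1})\le CN^{-\alpha/8}|W|+\text{negligible}. \tag{13}$$
By Lemma D.2(c), we may assume that the filters are not decoupled at $t-1$. Condition on all variables at time $t$ except $U_t^i$, with $V_t^i\in W$.

For $a$ in the middle third, use (12) if $a\ge i$ and its reversed form otherwise. Assumption 2 shows that $|F_t(a)-F_t'(a)|\ge cN^{-5/4}$, except with probability $CN^{-\alpha/8}$. By Markov's inequality, this holds for at least $N/7$ indices, except with probability $CN^{-\alpha/8}$. Then (11) gives $\mathcal D_t\ge cN^{-1/2}$, which proves (13).

*Step 3: proof of (a).* Suppose the filters are not decoupled at $t-1$. By Assumption 2, for every $\rho$, the variable $\omega_t^b-\rho\omega_t'^b$ puts mass at most $1/2$ on each interval of length $cR\delta$.

The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) then says that a sum of $a$ such variables puts mass at most $Cx/(R\delta\sqrt a)$ on each interval of length $x\ge cR\delta$. By (12), each index in the middle third satisfies
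$$|F_t(a)-F_t'(a)|\ge cR\delta N^{-1/2}$$
with probability at least $3/4$.

Markov's inequality and (11) now give $|W_t|\ge cR/(NT)$ with conditional probability at least $1/3$. Choose $W\subset W_t$ of exactly this measure. Some $V_{t+1}^i$ lies in $W$ with probability at least $N|W|/2$. By (13), the filters are therefore decoupled at $t+1$ with conditional probability at least $cR/T$, given $\mathcal F_{t-1}$.

Iterating, the probability that no decoupling occurs before $T/\sqrt R$ is at most $e^{-c\sqrt R}$, which is negligible.

*Step 4: proof of (b).* Write $\theta'=\theta+\delta h$ and $B=B_{t-1}(\theta,\{h\})$. A first difference at time $t$ requires some $V_t^i\in B$, and on $B$ the two selected indices are adjacent. Lemma C.2(a) and the count of bad indices give, w.o.p. on $\{\theta\sim_{t-1}\theta'\}$,
$$N|B|\le CRL/T,\qquad N|B\setminus W_{t-1}|\le CRLN^{-\varepsilon}/T.$$
Let $\mathcal H_t$ be the event that these bounds hold, the first difference is at $t$, and the filters are not decoupled at $t$. Applying (13) to $B\cap W_{t-1}$ and summing over $i$ bounds its conditional probability by $T^{-1-c}$. ∎

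## E Joint Tail Estimates

Let $\bar\Phi$ be the standard normal tail function. Let $m_1,\dots,m_T$ be $\mathbb R^k$-valued martingale differences with $\mathbb E[e^{cT|m_t|^2}|\mathcal F_{t-1}]\le2$. Let $M$ be their sum and $\Sigma$ the sum of their conditional covariances. For $\zeta\in\mathbb C^k$ with $|\zeta|\le C\sqrt L$, Taylor's formula gives
$$\mathcal E(\zeta):=\prod_t\frac{e^{\zeta\cdot m_t}}{\mathbb E[e^{\zeta\cdot m_t}|\mathcal F_{t-1}]}=\exp\big(\zeta\cdot M-\tfrac12\zeta^\top\Sigma\zeta+O(T^{-1/3})\big),\qquad\mathbb E\,\mathcal E(\zeta)=1. \tag{14}$$
The next lemma uses Cramér's tilting method, developed for scalar martingales by Grama & Haeusler (2000).

**Lemma E.1.** *Suppose $\|\Sigma-I\|\le CR^{-1/2}$ w.o.p., and let $z_j\in[c\sqrt L,C\sqrt L]$. Then, uniformly,*
$$\mathbb P(M_j>z_j\ \forall j)=(1+o(1))\prod_j\bar\Phi(z_j).$$
*If events $\mathcal H_t\in\mathcal F_t$ satisfy $\mathbb P(\mathcal H_t|\mathcal F_{t-1})\le T^{-1-c}$, then the intersection of the event above with $\bigcup_t\mathcal H_t$ has probability at most $T^{-c'}\prod_j\bar\Phi(z_j)$.*

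*Proof.* Write $z=(z_j)$. Both $\mathcal E(\zeta)$ and $e^{\zeta\cdot M}$ have polynomially bounded second moments, so negligible events can be discarded in their expectations. Use (14), first with $\zeta=z$ and then with $\zeta=z+\mathrm i\tau$. For $|\tau|=O(\sqrt L)$ this gives
$$\mathbb E\big[e^{z\cdot M-|z|^2/2}\,e^{\mathrm i\tau\cdot(M-z)}\big]=e^{-|\tau|^2/2}+O(LR^{-1/2}).$$
The error is smaller than every negative power of $L$. For continuous integrable $\psi$ with compactly supported Fourier transform, Fourier inversion yields
$$\mathbb E\Big[e^{z\cdot M-|z|^2/2}\,\psi\big((z_j(M_j-z_j))_j\big)\Big]=\Big(\int\psi+o(1)\Big)\prod_j\frac1{\sqrt{2\pi}\,z_j}.$$
The function $\prod_je^{-x_j}\mathbf 1_{x_j>0}$ is directly Riemann integrable. It therefore lies between two such functions $\psi$ with arbitrarily close integrals, as in the usual proof of the local limit theorem (Breiman, 1968, Chapter 10). So the display also holds for this function, and that is the first claim.

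For the second, let $\mathbb Q$ have density $\mathcal E(z)$. The $t$-th factor of $\mathcal E(z)$ is at most $2$ outside a set of negligible conditional $\mathbb Q$-probability. Thus $\mathbb Q(\bigcup_t\mathcal H_t)\le3T^{-c}$. On $\{M_j>z_j\ \forall j\}$ we have $\mathcal E(z)\ge e^{|z|^2/2}/2$, outside a negligible event. The claim follows. ∎

**Lemma E.2.** *Fix $k$. Let $\theta_1,\dots,\theta_k$ be pairwise at least $R\delta$ apart, and let $z_j\in[c\sqrt L,C\sqrt L]$. Put $\mathcal A=\{M(\theta_j)>z_j\ \forall j\}$ and $P_0=\prod_j\bar\Phi(z_j)$. The following hold uniformly.*

*(a) For fixed, possibly empty, finite sets $\mathcal S_j$ and $n\in\{T',T\}$,*
$$\mathbb P\big(\mathcal A,\ \theta_j\sim_n\theta_j+\delta h\ \ \forall j,\ \forall h\in\mathcal S_j\big)=P_0\Big(\prod_je^{-\Lambda_T(\mathcal S_j)}+o(1)\Big).$$

*(b) For $|h|\le R$, we have $\mathbb P(\mathcal A,\ \theta_1\sim_{T'}\theta_1+\delta h)\le2P_0\,(e^{-c|h|}+T^{-1})$.*

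*(c) Suppose the points are $2R\delta$ apart and $|\theta'-\theta_1|\le R\delta$. Suppose $z'$ and all the $z_j$ equal $z+O(1/z)$ for a common number $z$. Then*
$$\mathbb P\big(\mathcal A,\ M(\theta')>z',\ \theta_1\not\sim_{T'}\theta'\big)\le P_0\,e^{-c\sqrt L}.$$

*Proof.* By Lemmas C.1(b) and D.3(a) and by (10), the vector $(M(\theta_j))_j$ satisfies the hypothesis of Lemma E.1.

Let $B_t$ be any adapted sets with $N\sum_t|B_t|\le L$. Define $\mathbb P'$ by drawing each $V_{t+1}^i$ uniformly outside $B_t$. Its density with respect to $\mathbb P$ is
$$\mathbf 1\{V_{t+1}^i\notin B_t\ \forall t,i\}\prod_t(1-|B_t|)^{-N}\le T^2 ,$$
so negligible events remain negligible. Under $\mathbb P'$, the total conditional drift of each $M(\theta_j)$ is $O(L/\sqrt{NT})$, and $\Sigma$ changes by $O(L/(NT))$. Lemma E.1 therefore gives $\mathbb P'(\mathcal A)=(1+o(1))P_0$.

Consequently, if $N\sum_t|B_t|=\Lambda+o(1)$ w.o.p. for a deterministic $\Lambda$, then
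$$\mathbb P\big(\mathcal A,\ V_{t+1}^i\notin B_t\ \forall t,i\big)=(1+o(1))\,e^{-\Lambda}P_0. \tag{15}$$

(a) Take $B_t=\bigcup_jB_t(\theta_j,\mathcal S_j)$ for $t<n$, trimmed if the total mass reaches $L$. Trimming occurs with negligible probability. By (8), times up to $T/\sqrt R$ contribute $O(L/\sqrt R)$ to $N\sum_t|B_t|$. Later overlaps contribute $o(1)$ by (10). Now use Lemma C.2(d), (7) and (15).

(b) By Lemma C.2(c), we can trim the sets $B_t(\theta_1,\{h\})$, $t<T'$, so that $N\sum_t|B_t|=\min(c|h|,L)$ w.o.p. Apply (15).

(c) Take the events $\mathcal H_t$ of Lemma D.3(b) for the pair $\theta_1,\theta'$. By Lemma E.1, their contribution is at most $T^{-c}P_0$.

Outside these events and a negligible one, the pair is decoupled by time $T'$. By (10) and Lemma C.1(a,b), its total conditional covariance is then at most $\varrho:=1-cL^{-1/2}$. All other covariances are $O(R^{-1/2})$.

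Apply Markov's inequality to (14), with coefficient $z/(1+\varrho)$ on each of $M(\theta_1)$ and $M(\theta')$, and coefficient $z$ on the others. The probability is at most
$$C\exp\Big(-\frac{z^2}2\Big(k-1+\frac2{1+\varrho}\Big)\Big)\le P_0\,e^{-c\sqrt L}.\qquad\blacksquare$$

## F Proofs of Theorem 3.2 and Corollary 3.3

It suffices to prove Theorem 3.2 along a further subsequence of any given subsequence. We may therefore assume that $\Lambda_T(\mathcal S)$ converges to some $\Lambda(\mathcal S)$ for every finite set $\mathcal S$ of rational vectors. By (2), $|\tilde\theta-\hat\theta_T|\le w/2$ with probability tending to one.

**Step 1: scaling.** Put $r=(\beta_TT)^{-1/2}$ and define $z$ by $\bar\Phi(z)=(\delta/r)^d$. Since $r/\delta\asymp T^{3/4}N^{5/4}L^{-1/4}$,
$$z^2\sim\tfrac d2\log(T^3N^5)=\beta_T^2s^2 .$$
For $\theta=\hat\theta_T+r\zeta$, set $q_T(\zeta)=(z/s)(\ell(\hat\theta_T)-\ell(\theta))$. By Assumption 3, $q_T(\zeta)\ge c|\zeta|^2$, and $q_T(\zeta)\to q(\zeta):=\zeta^\top J\zeta/2$ locally uniformly. Define
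$$\chi(\theta)=\frac zs\big(\hat\ell(\theta)-\ell(\hat\theta_T)-Z_0\big)-z^2,\qquad\chi^\circ(\theta)=z\big(M(\theta)-z\big)-q_T(\zeta).$$
These functions have three properties:

- $\chi(\tilde\theta)\ge\sup\chi-o(1)$.
- By Lemma C.1(c), $\chi=\chi^\circ+o(1)$ w.o.p. on any deterministic subset of $\mathcal W$ of polynomial size.
- If two points within distance $O(R\delta)$ share a genealogy, their values of $\chi$ differ by $O(zTR\delta/s)=o(1)$.

We have $\bar\Phi(z+x/z)\sim e^{-x}\bar\Phi(z)$ for bounded $x$, and $\bar\Phi(z+x/z)\le e^{-x}\bar\Phi(z)$ for $x\ge0$. Apply Lemma E.2(a) with $k=1$, capping the level at a large multiple of $\sqrt L$. For fixed $x$ and $K$, this gives
$$\mathbb P(\chi(\theta)>x)\le C_x(\delta/r)^de^{-c|\zeta|^2}+O(T^{-K}),\qquad\theta\in\mathcal W. \tag{16}$$

**Step 2: reduction to a grid.** Tile by cubes of side $\delta$ with corners in $\hat\theta_T+\delta\mathbb Z^d$, keeping those contained in $\mathcal W$. For a cube $Q$ with corner $\theta_0$, Lemma B.1 applies with
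$$e_t^i=C\delta\big(|\nabla F_{t-1}(a_t^i-1)|+|\nabla F_{t-1}(a_t^i)|+\delta\big),$$
where the gradients are evaluated at $\theta_0$.

We claim that w.o.p. every array occurring in $Q$ has $E\le C$. Subdivide $Q$ into cubes of side at most $1/(N^2T)$, on which Lemma B.1(a) loses only a constant factor. By Lemma C.2(b), w.o.p. every array occurring in such a small cube satisfies the bound of that lemma at its corner. Moving to $\theta_0$ changes each gradient by $O(\delta)$. Hence
$$E\le C\delta N\big(T\sqrt N+\delta NT\big)\le C .$$

Let $\mathbb G_\eta=\hat\theta_T+\eta\delta\mathbb Z^d$, where for now $1/\eta\ge2$ is an integer. Sum Lemma B.1 over the arrays with $E\le C$ whose frozen value of $\chi$ at $\theta_0$ exceeds $x-1$. Up to negligible terms,
$$\mathbb P\Big(\sup_Q\chi>x\Big)\le C\,\mathbb P(\chi(\theta_0)>x-1).$$
Likewise, the probability that some $\theta\in Q$ has $\chi(\theta)>x$ and a genealogy occurring nowhere in $Q\cap\mathbb G_\eta$ is at most $C\eta\,\mathbb P(\chi(\theta_0)>x-1)$.

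Summing over the cubes and using (16), we obtain
$$\limsup_T\,\mathbb P\big(\chi(\tilde\theta)>x,\ |\tilde\theta-\hat\theta_T|>Kr\big)\le C_x\int_{|\zeta|>K-1}e^{-c|\zeta|^2}\,\mathrm d\zeta, \tag{17}$$
$$\limsup_T\,\mathbb P\big(\chi(\tilde\theta)>x,\ \text{no point of }\mathbb G_\eta\text{ in the cube of }\tilde\theta\text{ shares its genealogy}\big)\le C_x\eta. \tag{18}$$
The constant $C_x$ depends on neither $K$ nor $\eta$.

**Step 3: one representative per cell.** We follow the Poisson clumping approach (Aldous, 1989). Fix any rational $\eta>0$. Call $\theta\in\mathbb G_\eta$ an *$n$-leader* if $\theta\not\sim_n\theta'$ for every lexicographically smaller $\theta'\in\mathbb G_\eta$ within distance $R\delta$.

By (7) and Lemma C.2(c), two points at distance between $R\delta$ and $2R\delta$ share a genealogy with probability at most $e^{-cR}$ plus a negligible term. So w.o.p. no such pair of grid points exists.

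Starting from any grid point, move repeatedly to a smaller grid point within distance $R\delta$ having the same genealogy. By the preceding observation, the path cannot leave the ball of radius $R\delta$ around its start. It therefore ends at a $T$-leader in that ball.

Now let $\theta_j=\hat\theta_T+r\zeta_j$, $j\le k$, be grid points at least $R\delta$ apart, with $\zeta_j$ and $x_j$ bounded. We claim that, for $n\in\{T',T\}$,
$$\mathbb P\big(\chi^\circ(\theta_j)>x_j\text{ and }\theta_j\text{ is an }n\text{-leader},\ \forall j\big)=(\delta/r)^{dk}\Big(\vartheta_\eta^k\prod_je^{-x_j-q(\zeta_j)}+o(1)\Big), \tag{19}$$
where $\vartheta_\eta\in[0,1]$ depends only on $\eta$.

To see this, first test only the offsets in $\mathcal S^m=\{h\in\eta\mathbb Z^d:h\prec0,\ |h|\le m\}$, where $\prec$ is the lexicographic order. Inclusion–exclusion and Lemma E.2(a) give (19) with the constant
$$\sum_{\mathcal S\subset\mathcal S^m}(-1)^{|\mathcal S|}e^{-\Lambda(\mathcal S)}.$$
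These constants are limits of conditional probabilities of decreasing events, so they decrease to some $\vartheta_\eta$ as $m\to\infty$. By Lemma E.2(b), the untested offsets change the bracket in (19) by at most
$$C\sum_{h\in\eta\mathbb Z^d,\ |h|>m}e^{-c|h|}+o(1).$$
Letting $m\to\infty$ proves (19). The same estimate with $m=0$ shows that $\vartheta_\eta\ge1/2$ when $\eta$ is large.

**Step 4: Poisson limit.** Fix a floor $x_0$. Call a $T'$-leader with $\chi^\circ>x_0$ *isolated* if no other such leader lies within distance $R\delta$.

Two $T'$-leaders within that distance have genealogies that differ by time $T'$. Each grid point has $O(R^d)$ such neighbors, and $R^de^{-c\sqrt L}\to0$. Lemma E.2(c) therefore shows that (19) also holds for isolated leaders, provided that $x_j\ge x_0$ and the points are $2R\delta$ apart.

Isolated leaders are more than $R\delta$ apart. By (19), tuples containing a distance in $[R\delta,2R\delta]$ contribute $o(1)$ to their factorial moments. The grid has $(r/(\eta\delta))^d$ points per unit volume in $\zeta$. Hence all factorial moment measures of the points $(\zeta,\chi^\circ)$ of isolated leaders converge, on bounded sets of $\zeta$ and above the floor, to those of a Poisson process with intensity
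$$\vartheta_\eta\,\eta^{-d}\,e^{-q(\zeta)}\,\mathrm d\zeta\;e^{-x}\,\mathrm dx. \tag{20}$$
By the method of moments, the point processes converge in law.

The case $k=1$ shows that, on bounded sets of $\zeta$, the expected number of $T$-leaders above the floor that are not isolated $T'$-leaders tends to zero. So the $T$-leaders have the same Poisson limit.

**Step 5: conclusion.** Fix a small $\epsilon>0$. Use Step 4 with a large $\eta$, so that $\vartheta_\eta>0$. This gives an $x_0$ such that $\chi(\tilde\theta)>x_0+1$ with probability at least $1-\epsilon$ for large $T$.

Next choose $K$ large and a new, small $\eta$, so that (17) and (18) are both below $\epsilon$ at $x=x_0$. With probability at least $1-3\epsilon-o(1)$, Steps 1–3 provide a $T$-leader with the following properties:

- it lies within $O(R\delta)=o(r)$ of $\tilde\theta$;
- it has $|\zeta|\le K+1$ and height above $x_0$;
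- its height is within $o(1)$ of that of the highest leader in this ball.

In particular, $\vartheta_\eta>0$ for this $\eta$ too. In the limit (20), the highest point in the ball is almost surely unique. The intensity is a product, so the location of that point has density proportional to $e^{-q(\zeta)}$ on the ball.

Letting $\epsilon\to0$ and $K\to\infty$ gives
$$(\tilde\theta-\hat\theta_T)/r\Longrightarrow\mathcal N(0,J^{-1}),$$
which proves Theorem 3.2. ∎

*Proof of Corollary 3.3.* We may assume $\gamma<1/2$. Along subsequences with $N>T^2$, we have $N\log N/T\to\infty$, and (2) gives $\sqrt T(\tilde\theta-\hat\theta_T)\to0$ in probability.

Along subsequences with $N\le T^2$, Theorem 3.2 applies. It shows that this convergence holds if and only if $\beta_T\to\infty$, and in this range $\beta_T^2\asymp N\log N/T$.

For the last statement, condition on the data. Then $\sqrt T(\tilde\theta-\hat\theta_T)$ converges to $\mathcal N(0,\beta^{-1}J^{-1})$, a law that does not depend on the data. It is therefore asymptotically independent of $\sqrt T(\hat\theta_T-\theta^*)$, and the two covariances add. ∎
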